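\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\im}{im}

\title{Networks and Discrete Polymatroids Have the Same Vector Linear Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The \emph{spectrum} of a network is the class of pairs $(\F,k)$ such that the network has a $k$-dimensional vector linear solution over the field $\F$. Such solutions are known to correspond to representable discrete polymatroids, but the discrete polymatroid changes with the solution. We show that a single one suffices. From any network one can compute a discrete polymatroid, with rank function $\rho$, such that for every $\F$ and every $k$ the network has a $k$-dimensional linear solution over $\F$ if and only if $k\rho$ is representable over $\F$. The size of its ground set is an absolute constant. Conversely, every discrete polymatroid is equivalent to a network in the same sense. Matroids do not suffice for this equivalence. We then determine which spectra occur over the finite fields of any one characteristic. They are the sets that are closed under addition of dimensions, field extension and restriction of scalars, and that are, for each dimension, eventually periodic in the degree of the field. For bounded dimension, we give the corresponding description over all finite fields.
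\end{abstract}

\section{Introduction and Background}
Whether a network has a linear network code \cite{Ah,KoMe} meeting all its demands depends on the field and on the dimension of the message vectors. Scalar solutions are described by representable matroids \cite{DFZ07,KiMe}. Muralidharan and Rajan \cite{MR} showed that vector solutions are described in the same way by representable discrete polymatroids. They also built networks from discrete polymatroids, among them one for which scalar coding fails only over $\F_2$ and one for which it fails over every field.

The discrete polymatroid in their criterion is read off from a solution, and they observe that two solutions of one network can give different ones. Their construction in the other direction turns representations into solutions, and no converse is claimed. This leaves two questions. Is the solvability of one network the same problem as the representability of one discrete polymatroid? And which patterns of fields and dimensions can occur?

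Several parts of the first question have been studied. Multi-linear representation of a matroid reduces to index coding and network coding \cite{ESG}, and the reduction to index coding was extended to discrete polymatroids in \cite{MR2}. Scalar solvability encodes arbitrary commutative polynomial equations \cite{DFZ08}. The difficult direction is the one that ends in a rank function, because a rank function prescribes the dimension of \emph{every} sum of subspaces, including those that the equations leave undetermined. K\"uhne, Pendavingh and Yashfe point out this obstacle for matrix equations \cite[Remark 3.6]{KPY}. The known remedies use general position \cite{Mnev} or a ``scrambling'' of the equations \cite{KY,KY2}, and they may enlarge the field or the dimension. For a fixed number of subspaces, recent universality and undecidability theorems \cite{Images,Bag} concern inequalities and linear images of rank cones, rather than fully specified rank functions.

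On the second question, there are networks solvable exactly in the dimensions divisible by a given integer \cite{DR16,CZ}. The set of usable characteristics can grow or shrink with the dimension \cite{DR19}, and even a multicast network may be solvable in one dimension but not in a larger one \cite{Sun}. Matroids that need dimension greater than one appear in \cite{SA,BBPT}, and characteristic sets of multi-linear representations are studied in \cite{KPY,Skew}.

The results of this paper are the following.
\begin{itemize}
\item Networks and discrete polymatroids have exactly the same spectra, over all fields and in all dimensions. Discrete polymatroids on one fixed ground set already give every spectrum (Theorem~\ref{thm:main}).
\item The main tool is an algorithm that turns prescribed ranks of single subspaces and of some pairs into a complete rank function with the same spectrum (Theorem~\ref{thm:hide}). It needs no general position, and is exact even over $\F_2$ in dimension one.
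\item The possible spectra are characterized over the finite fields of any finite set of characteristics in all dimensions, and over all finite fields in any bounded range of dimensions (Theorem~\ref{thm:class}).
\end{itemize}

\textbf{\textit{Notations:}} We write $[n]=\{1,\dots,n\}$. A field $\F$ may be finite or infinite, $q$ is a prime power, and $k$ is a positive integer. Vectors are columns, and $1$ also denotes an identity map. Rings and their homomorphisms are unital.

\section{Preliminaries}
\subsection{Network Coding}
A network is a finite directed acyclic multigraph. Each message enters at a node through its own input edge, and each node demands a possibly empty set of messages. In a $k$-dimensional linear code over $\F$, the messages range independently over $\F^k$. Every other edge carries a vector in $\F^k$ that is a linear function of the vectors entering the node at which it starts. The code is a \emph{solution} if every node can recover its demands linearly from the vectors entering it.

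\begin{definition}
The \emph{spectrum} of a network is the class of pairs $(\F,k)$ for which it has a $k$-dimensional linear solution over $\F$.
\end{definition}

\begin{example}
The spectrum of the M-network consists of the pairs with $k$ even \cite{DFZ07,CZ}.
\end{example}

\subsection{Discrete Polymatroids and Matroids}
We identify a discrete polymatroid \cite{HH} on $[n]$ with its rank function. This is a monotone submodular function $\rho:2^{[n]}\to\Z_{\ge0}$ with $\rho(\emptyset)=0$. It is \emph{representable} over $\F$ if there are subspaces $V_1,\dots,V_n$ of an $\F$-vector space with $\dim\sum_{i\in A}V_i=\rho(A)$ for all $A\subseteq[n]$.

\begin{definition}
The \emph{spectrum} of $\rho$ is the class of pairs $(\F,k)$ for which $k\rho$ is representable over $\F$.
\end{definition}

A matroid is a discrete polymatroid whose elements have rank at most one. For a matroid, a representation of $k\rho$ is called a \emph{multi-linear representation of dimension $k$}.

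\begin{example}
The V\'amos matroid has empty spectrum, since all its multiples violate Ingleton's inequality \cite{Ing}.
\end{example}

We also need partially specified rank functions.

\begin{definition}
A \emph{pair system} consists of a simple graph on $[n]$, with edge set $\Delta$, and an integer $r(A)\ge0$ for every singleton $A$ and every $A\in\Delta$. A \emph{realization} of scale $k$ over $\F$ is a family of subspaces $W_1,\dots,W_n$ of an $\F$-vector space with $\dim\sum_{i\in A}W_i=k\,r(A)$ for these sets $A$. The spectrum is the class of pairs $(\F,k)$ that admit a realization.
\end{definition}

Setting $r(\{i,j\})=r(\{j\})$ expresses $W_i\subseteq W_j$.

\subsection{Matrix Systems}
\begin{definition}
A \emph{matrix system} has finitely many \emph{sorts} $Y$, each with a \emph{size} $d_Y\in\Z_{\ge0}$, finitely many unknowns $X:Y\to Z$ between sorts, and finitely many equations between integer combinations of composites of unknowns and identities. Its spectrum is the class of pairs $(\F,k)$ for which the equations can be solved by linear maps when each sort $Y$ is the space $\F^{kd_Y}$. The \emph{shape} of the system is all its data except the sizes. A system with one sort, of size $1$, is \emph{square}.
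\end{definition}

A square system is thus a list of non-commutative polynomial equations in $k\times k$ matrices. Cutting the unknowns into $k\times k$ blocks makes any system square without changing its spectrum.

A matrix system can prescribe ranks. To require $\rk X=kd$, add a sort $W$ of size $d$, new unknowns, and the equations
\begin{equation}\label{eq:rank}
X=BC,\qquad B'B=1_W,\qquad CC'=1_W .
\end{equation}
The integer $d$ does not affect the shape.

\section{Equivalence of Networks and Discrete Polymatroids}
\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ such that the following are equivalent for a class $\Sigma$ of pairs $(\F,k)$:
\begin{enumerate}
\item $\Sigma$ is the spectrum of a network;
\item $\Sigma$ is the spectrum of a discrete polymatroid;
\item $\Sigma$ is the spectrum of a discrete polymatroid on $[n_0]$;
\item $\Sigma$ is the spectrum of a square matrix system.
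\end{enumerate}
Each of the four objects can be computed from any other.
\end{theorem}

The proof uses the two constructions of Section~\ref{sec:constr}, which are independent of this section, and the next two lemmas. The first lemma moves all the information in a system into its sizes.

\begin{lemma}\label{lem:shape}
There is one shape such that, from any square system, one can compute a system of that shape with the same spectrum.
\end{lemma}
\begin{IEEEproof}
We describe operations that each append a fixed list of sorts, unknowns and equations. Their parameter $T\ge1$ enters only through the sizes.

\emph{Nilpotency.} Let $Z$ have size $Td$, put $\kappa=kd$, and let $N:Z\to Z$ have prescribed rank $(T-1)\kappa$. Add a sort $H$ of size $dT(T+1)/2$, an injective map $j:Z\to H$, and maps $s,t,u:H\to H$ with
\[
tj=0,\qquad sj=jN,\qquad st=ts,\qquad s=tu .
\]
We claim that these maps exist if and only if $N^T=0$.

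If they exist, the last two equations give $s^iH\subseteq t^iH$ by induction. Hence $jN^iZ\subseteq\ker t\cap t^iH$, and the latter space has dimension $\dim t^iH-\dim t^{i+1}H$. Summing,
\[
\sum_{i=0}^{T}\rk N^i\le\dim H=\kappa T(T+1)/2 .
\]
Since $\rk N^i\ge\kappa(T-i)$, the terms with $i<T$ already reach this bound. So $N^T=0$.

Conversely, if $N^T=0$, then $N$ has $\kappa$ Jordan blocks of size $T$. For each block take a space with basis $e_{a,b}$, where $a,b\ge0$ and $a+b<T$. Let $s,t,u$ send $e_{a,b}$ to $e_{a-1,b}$, $e_{a,b-1}$ and $e_{a-1,b+1}$ respectively, where a negative index gives zero. Let $j$ identify the block with the span of the $e_{a,0}$. This proves the claim.

\emph{Arrays.} Given a sort $Y$ of size $d$, add a sort $Z$ of size $Td$, an injective map $\iota:Y\to Z$, and maps $L,R:Z\to Z$ of rank $(T-1)\kappa$. Require
\[
L^T=R^T=0,\qquad L\iota=0,\qquad LRL=L,
\]
using the previous operation for the first two conditions. Then $\im L=\ker L^{T-1}$, and $LR$ is the identity on this space. Suppose $i\le T-2$ and $L^{i+1}R^i\iota=0$. Then $R^i\iota Y\subseteq\im L$, so $LR^{i+1}\iota=R^i\iota$ and $L^{i+2}R^{i+1}\iota=0$. By induction, $L^iR^i\iota=\iota$ and $L^{i+1}R^i\iota=0$ for all $i<T$.

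It follows that the maps $R^i\iota$, $0\le i<T$, identify $Z$ with the direct sum $Y^T$, and that $R$ and $L$ are the right and left shifts. Conversely, these shifts satisfy the conditions. We number the blocks of $Y^T$ from $0$, and use the letters $\iota,L,R$ for every array.

\emph{Iteration.} Given an array $Y^T$ and maps $B:Y\to Y'$ and $A:Y'\to Y'$, the equations
\[
\Phi\iota=B,\qquad \Phi RL=A\Phi L
\]
have the unique solution
\[
\Phi=\langle A,B\rangle_T:=[\,B\ \ AB\ \cdots\ A^{T-1}B\,]:Y^T\to Y'.
\]
In particular, $\pi=\langle1,1\rangle_T(1-R)$ is the projection onto the last block. For $A:Y\to Y$ and $\Phi=\langle A,1\rangle_T$, the equation $P\pi=A\Phi-\Phi R$ has the unique solution $P=A^T$. So arbitrary positive powers are available. So is the cyclic shift $C_T=R+\iota\pi$ of $Y^T$.

\emph{Encoding.} By naming intermediate results, we may assume that the given square system has unknowns $X_0=1,X_1,\dots,X_{n-1}$ and $m\ge1$ equations, each of the form
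\begin{equation}\label{eq:normal}
X_aX_b+X_{a'}X_{b'}=X_{a''}X_{b''}.
\end{equation}
Indeed, $X+X=X$ defines zero, and then sums, differences, products and equalities all have this form.

Take a sort $Y$ of size $1$ and an unknown $X=[X_0\ \cdots\ X_{n-1}]:Y^n\to Y$ with $X\iota=1$. In $(Y^n)^n$, give the number $a+nb$ to the block with outer index $a$ and inner index $b$. The map $C'=R+\iota C_n\pi$ shifts these blocks cyclically modulo $n^2$. Let $\iota'$ be the inclusion of block $0$, which is a composite of two maps $\iota$. The map
\[
\Pi=X\,\langle C_n,\iota X\rangle_n:(Y^n)^n\to Y
\]
has $X_aX_b$ as its block number $a+nb$.

Now let $z_0,\dots,z_{m-1}$ be any list of block numbers. In the manner of G\"odel numbering, put
\[
\beta=2n^2,\quad M=\beta^m-1,\quad z=z_0+\sum_{i=1}^{m-1}z_i\beta^{m-i}.
\]
Multiplication by $\beta$ modulo $M$ rotates the $m$ digits of $z$ in base $\beta$, all of which are less than $\beta-1$. So the least non-negative residue of $\beta^iz$ modulo $M$ has last digit $z_i$, and is congruent to $z_i$ modulo $n^2$. The map $\mu=\langle C_M^{\beta},\iota\rangle_M$ sends block $i$ of $Y^M$ identically to block $\beta i \bmod M$. Therefore
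\[
\Psi=\langle C',\iota'\rangle_M\,\langle\mu,C_M^{z+M}\iota\rangle_m:Y^m\to(Y^n)^n
\]
sends block $i$ identically to block $z_i$.

Form $\Psi_1,\Psi_2,\Psi_3$ in this way from the lists of the first, second and third products in the equations \eqref{eq:normal}. These $m$ equations are then the single equation $\Pi\Psi_1+\Pi\Psi_2=\Pi\Psi_3$. The arrays and iterations put no other restriction on $X$. The sequence of operations was the same for all $n$, $m$ and lists, so the shape is fixed.
\end{IEEEproof}

The second lemma is a von Staudt type encoding, arranged so that only ranks of pairs are used.

\begin{lemma}\label{lem:pair}
From a matrix system one can compute a pair system with the same spectrum, whose graph depends only on the shape.
\end{lemma}
\begin{IEEEproof}
By adding unknowns in a way that depends only on the shape, assume that every equation is $X=1$, $X''=X'X$ or $X''=X+X'$.

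Take six vector variables of each sort. For a set $A$ of variables, let $d(A)$ be the sum of their sizes. Introduce an element $U_A$ of rank $d(A)$, and give each pair $\{U_A,U_B\}$ the rank $d(A\cup B)$. We use the same letter for an element and its subspace. These ranks say exactly that $U_A=\bigoplus_{u\in A}U_{\{u\}}$ for all $A$, with summands of the prescribed dimensions. After choosing bases, regard $U_{\{u\}}$ as the space of linear forms in the vector $u$.

A \emph{rule} with output $v$ and input set $I\not\ni v$ is an element $Q$ of rank $d(\{v\})$ such that both $\{Q,U_I\}$ and $\{Q,U_{I\cup\{v\}}\}$ have rank $d(I\cup\{v\})$. This says that $Q$ is a complement of $U_I$ in $U_{I\cup\{v\}}$. Equivalently, $Q$ is spanned by the components of $v-\sum_{u\in I}K_uu$ for unique matrices $K_u$. We write the rule as $v=\sum K_uu$.

Suppose that the output of each of the rules $Q_1,\dots,Q_s$ does not occur in the earlier ones. Then their sum is direct. Add an element whose rank is the sum of their ranks, and require it to contain $Q_1,\dots,Q_s$ and a further rule $Q_0$. This says exactly that the equations $Q_1,\dots,Q_s$ \emph{imply} $Q_0$.

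We impose the following rules and implications. Different letters denote different variables.
\begin{itemize}
\item For all $u,v$ of the same sort, take a rule $v=K_{uv}u$, denoted $[uv]$. Let $[uv]$ imply $[vu]$, and let $[uv],[vw]$ imply $[uw]$. Then $K_{vu}K_{uv}=1$ and $K_{vw}K_{uv}=K_{uw}$. After a change of bases, every $K_{uv}$ is the identity.
\item For each unknown $X:Y\to Z$, each $u$ of sort $Y$ and each $v$ of sort $Z$, take a rule $v=X_{uv}u$. Let $[u'u]$, $v=X_{uv}u$ and $[vv']$ imply $v'=X_{u'v'}u'$. Then $X_{uv}=X_{u'v'}$ for disjoint pairs. Any two pairs are disjoint from a third, so all the $X_{uv}$ are one matrix $X$.
\item For an equation $X=1$, let $[uv]$ imply $v=Xu$. For $X''=X'X$, let $v=Xu$ and $w=X'v$ imply $w=X''u$.
\item For $X''=X+X'$, take rules $v=0$, $v'=0$ and $Q:w=Kv+K'v'$, where $v,v',w$ have the target sort. Let $v'=0$ and $Q$ imply $[vw]$, and let $v=0$ and $Q$ imply $[v'w]$. This gives $K=K'=1$. Finally let $v=Xu$, $v'=X'u$ and $Q$ imply $w=X''u$.
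\end{itemize}
A realization therefore gives a solution of the matrix system, over the same field and at the same scale. Conversely, a solution defines all these subspaces by the formulas above. The sizes affect only the prescribed ranks.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
$1\Rightarrow4$. Take the local encoding and decoding matrices as unknowns. The coefficient of each message in each decoded vector is a non-commutative polynomial in them. The demands set these polynomials equal to $1$ or $0$.

$4\Rightarrow1$ is Theorem~\ref{thm:net} below.

$2\Rightarrow4$. Take unknown matrices $A_i$ with $k\rho([n])$ rows and $k\rho(\{i\})$ columns. For each $S\subseteq[n]$, use \eqref{eq:rank} to require that the juxtaposition of the $A_i$, $i\in S$, has rank $k\rho(S)$. Then cut into blocks.

$4\Rightarrow3$. Lemmas~\ref{lem:shape} and~\ref{lem:pair} give a pair system on one fixed graph. Theorem~\ref{thm:hide} below turns it into a discrete polymatroid whose ground set has size bounded in terms of that graph. Pad it with elements of rank zero.

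$3\Rightarrow2$ is trivial. All the steps are effective.
\end{IEEEproof}

\begin{example}\label{ex:tutte}
Apply the theorem to the equation $6\cdot1=0$. It gives a network and a discrete polymatroid whose spectrum consists of all $(\F,k)$ with $\F$ of characteristic $2$ or $3$. By Tutte's theorem, a matroid representable over $\F_2$ and $\F_3$ is representable over every field \cite{Ox}. So no matroid has this spectrum, and matroids cannot replace discrete polymatroids in statement 2 of Theorem~\ref{thm:main}.
\end{example}

Over infinite fields this obstruction disappears, provided the ground set is allowed to grow.

\begin{corollary}\label{cor:matroid}
For every network there is a matroid whose spectrum contains the same pairs $(\F,k)$ with $\F$ infinite.
\end{corollary}
\begin{IEEEproof}
Let $\rho$ on $[n]$ have the spectrum of the network. Take disjoint sets $Z_i$ of sizes $\rho(\{i\})$, and put $Z_A=\bigcup_{i\in A}Z_i$. The natural matroid of $\rho$ \cite{Hel,Lov} has ground set $Z_{[n]}$ and rank function
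\[
\rho'(B)=\min_{A\subseteq[n]}\bigl(\rho(A)+|B\setminus Z_A|\bigr),
\]
and it satisfies $\rho'(Z_A)=\rho(A)$. So a representation of $k\rho'$ gives one of $k\rho$ by summing over each $Z_i$.

Conversely, let $V_1,\dots,V_n$ represent $k\rho$, and assign $k$ vectors of $V_i$ to each element of $Z_i$. Rado's theorem \cite{Ox} says that the largest rank of a choice of vectors $v_j\in S_j$, $j\in J$, from subspaces $S_j$ is $\min_{I\subseteq J}(\dim\sum_{j\in I}S_j+|J\setminus I|)$. Hence the largest possible rank of the vectors assigned to $B$ is $k\rho'(B)$. Each maximum is attained on a non-empty Zariski open set of choices. Over an infinite field, one choice attains all of them.
\end{IEEEproof}

\begin{corollary}
No algorithm decides, for a discrete polymatroid on the fixed set $[n_0]$, whether some positive multiple of it is representable over some field.
\end{corollary}
\begin{IEEEproof}
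It is undecidable whether a given matroid has a multi-linear representation \cite{KY}. Apply $2\Rightarrow3$ to the matroid.
\end{IEEEproof}

\section{Construction of Discrete Polymatroids and Networks}\label{sec:constr}
\subsection{Discrete Polymatroids from Pair Systems}
We need an arrangement that enforces the prescribed ranks of a pair system, while none of its dimensions depends on an unprescribed one. Copies of the subspaces $W_i$ are placed in three large spaces, which are joined by graphs of isomorphisms as in a Dowling geometry \cite{Dow}. Any set of these graphs that could compare an unprescribed pair of copies will already span the spaces containing them.

Twisting such a frame by generic scalars is an idea from scrambling \cite{KY,KY2}. Here the scalars are replaced by powers of one integer matrix, chosen so that their differences are invertible over every field. The $W_i$ are not tensored up with this matrix, and this is why their field and their scale can be recovered.

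\medskip
\noindent\underline{\textbf{ALGORITHM 1}}

The input is a pair system $(\Delta,r)$ on $[n]$.

\noindent\underline{\emph{Step 1:}} Let $\mathcal K$ consist of the sets
\[
\{0\},\quad\{i\},\quad\{0,i\},\quad e,\quad e\cup\{0\}\qquad(i\in[n],\ e\in\Delta),
\]
called \emph{faces}. Give the faces distinct powers of two $\nu_\sigma$, and put
\[
J=\sum_{\sigma\in\mathcal K}\nu_\sigma,\qquad f(x)=x\prod_{j=1}^{J}(x^j-1)-1,
\]
\[
c=1+\sum_{i\in[n]}r(\{i\}),\qquad D=c\deg f .
\]

\noindent\underline{\emph{Step 2:}} The ground set has three kinds of elements:
\begin{itemize}
\item three \emph{axes} $E_1,E_2,E_3$;
\item a \emph{link} $G_{\sigma\tau}$ for each pair of faces $\sigma\subsetneq\tau$;
\item a \emph{mark} $P_\sigma$ for each face with $0\notin\sigma$. Its \emph{label} is $\min\sigma$.
\end{itemize}

\noindent\underline{\emph{Step 3:}} For a subset $A$ of the ground set, form a multigraph on $\{1,2,3\}$ with an edge between $|\sigma|$ and $|\tau|$ for each link $G_{\sigma\tau}\in A$. Place $E_a$ at the vertex $a$, and $P_\sigma$ at the vertex $|\sigma|$. Call a component $C$ \emph{full} if it contains an axis of $A$, or a cycle other than a triangle of the form $G_{\sigma\tau},G_{\tau\omega},G_{\sigma\omega}$.

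If $C$ is not full, divide the marks of $A$ in $C$ into \emph{groups}. Two marks are in the same group if their faces are connected in the graph on $\mathcal K$ whose edges are the links in $A$. Let $\lambda(B)$ be the set of labels of a group $B$.

\noindent\underline{\emph{Step 4:}} Put $\rho(A)=\sum_C\rho_C$, summed over the components, where
\[
\rho_C=\begin{cases}|C|D&\text{if $C$ is full,}\\
(|C|-1)D+\sum_B r(\lambda(B))&\text{otherwise,}\end{cases}
\]
and $B$ runs over the groups in $C$. Output $\rho$ if it is a discrete polymatroid. Otherwise output the V\'amos matroid.
\medskip

Step 4 uses only prescribed values of $r$. Indeed, a component that is not full has either at most two links, which are not parallel, or the three links of a chain of faces. So a set of faces connected by its links has at most one face of each size. A group with more than one mark is therefore $\{P_{\{i\}},P_e\}$ with $e\in\Delta$. The two faces are joined directly or through $e\cup\{0\}$, and in both cases $i\in e$. Hence $\lambda(B)$ is a singleton or the edge $e$.

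\begin{example}
Let $\Delta=\{\{1,2\},\{2,3\}\}$, with singletons of rank $1$ and edges of rank $2$. In a realization, $\dim(W_1+W_3)$ can be any integer from $k$ to $2k$. The only mark with label $3$ is $P_{\{3\}}$, and it can be grouped only with $P_{\{2,3\}}$, whose label is $2$. So Step 4 never refers to this dimension.
\end{example}

\begin{theorem}\label{thm:hide}
The output of ALGORITHM 1 has the same spectrum as the pair system. The size of its ground set is bounded in terms of the graph alone.
\end{theorem}
\begin{IEEEproof}
The bound is clear from Step 2. We show that the pair system has a realization of scale $k$ over $\F$ if and only if the function $k\rho$ of Step 4 is the rank function of a family of subspaces over $\F$. This suffices, since if $\rho$ is not a discrete polymatroid it follows that the spectrum is empty.

\emph{From a realization to a representation.} We may assume that $W_1,\dots,W_n$ lie in $U=\F^{ck}$. Let $\theta$ be the class of $x$ in $\mathcal O=\F[x]/(f)$. The polynomial $f$ is monic of degree greater than $J$, and $\theta\prod_{j\le J}(\theta^j-1)=1$. So, over every field:
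\begin{itemize}
\item[(a)] $\theta$ is invertible, and so is $\theta^h-\theta^{h'}$ whenever $0<|h-h'|\le J$;
\item[(b)] any $J+1$ consecutive powers of $\theta$ are linearly independent over $\F$.
\end{itemize}
Let $V=\mathcal O\otimes_\F U$, of dimension $Dk$, and identify $U$ with $1\otimes U$. Let $\iota_1,\iota_2,\iota_3:V\to V^3$ be the coordinate inclusions, and put $\gamma_\sigma=\iota_{|\sigma|}\theta^{\nu_\sigma}$. Define
\[
E_a=\iota_aV,\quad G_{\sigma\tau}=(\gamma_\sigma-\gamma_\tau)V,\quad P_\sigma=\gamma_\sigma W_{\min\sigma}.
\]

Fix a subset $A$. The subspaces belonging to a component $C$ lie in $\bigoplus_{a\in C}E_a$, so the components can be treated separately. Choose a spanning tree $\mathcal T$ of $C$. Choose integers $t_a$, $a\in C$, so that
\[
h(\sigma)=\nu_\sigma+t_{|\sigma|}
\]
takes equal values at the two faces of each link of $\mathcal T$.

We claim that, for faces $\sigma,\tau$ with sizes in $C$, we have $|h(\sigma)-h(\tau)|\le J$, and that $h(\sigma)=h(\tau)$ if and only if $\sigma$ and $\tau$ are equal or connected in $\mathcal K$ by links of $\mathcal T$.

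To prove this, follow the path $a_0,\dots,a_s$ in $\mathcal T$ from $|\sigma|$ to $|\tau|$. Let its link from $a_i$ to $a_{i+1}$ have the faces $\tau_i$, of size $a_i$, and $\sigma_{i+1}$, of size $a_{i+1}$. Put $\sigma_0=\sigma$ and $\tau_s=\tau$. Since $h(\tau_i)=h(\sigma_{i+1})$,
\[
h(\sigma)-h(\tau)=\sum_{i=0}^s\nu_{\sigma_i}-\sum_{i=0}^s\nu_{\tau_i}.
\]
The sizes $a_i$ are distinct, so each sum is a sum of distinct powers of two and is at most $J$. The sums are equal only if $\sigma_i=\tau_i$ for all $i$, and then the links connect $\sigma$ to $\tau$. Conversely, connected faces have equal values of $h$ by its definition. This proves the claim.

Define $\varphi:\bigoplus_{a\in C}E_a\to V$ by $\varphi\iota_a=\theta^{t_a}$. It is onto. The links of $\mathcal T$ lie in its kernel. They are graphs of isomorphisms along a tree, so their sum is direct, of dimension $(|C|-1)Dk$, and equals the kernel. Moreover,
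\[
\varphi E_a=V,\qquad \varphi G_{\sigma\tau}=(\theta^{h(\sigma)}-\theta^{h(\tau)})V,
\]
\[
\varphi P_\sigma=\theta^{h(\sigma)}W_{\min\sigma}.
\]

Consider a link of $A$ in $C$ that is not in $\mathcal T$. Its faces are connected by $\mathcal T$ exactly when it forms, with two links of $\mathcal T$, the triangle of a chain. In that case its image is zero. Otherwise its image is $V$, by the claim and (a).

So if $C$ is full, some element has image $V$, and the elements of $A$ in $C$ span a space of dimension $|C|Dk$. If $C$ is not full, all its links have image zero, and the groups are the classes of marks with equal values of $h$. By (b), the image of the span is the direct sum, over the groups $B$, of translates of $\sum_{i\in\lambda(B)}W_i$ by distinct powers of $\theta$. Its dimension is $k\sum_Br(\lambda(B))$. In both cases the span has dimension $k\rho_C$, as required.

\emph{From a representation to a realization.} Take any subspaces with rank function $k\rho$, denoted by the names of their elements. The axes have dimension $Dk$ and are independent. A link $G_{\sigma\tau}$ has rank $D$, and it has rank $2D$ together with one or both of $E_{|\sigma|}$ and $E_{|\tau|}$. Hence
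\[
G_{\sigma\tau}=\{x-\alpha_{\sigma\tau}x:x\in E_{|\sigma|}\}
\]
for an isomorphism $\alpha_{\sigma\tau}:E_{|\sigma|}\to E_{|\tau|}$. Put $\alpha_{\sigma\sigma}=1$.

The three links of a chain $\sigma\subsetneq\tau\subsetneq\omega$ have rank $2D$, so $G_{\sigma\omega}\subseteq G_{\sigma\tau}+G_{\tau\omega}$. Comparing coordinates gives
\begin{equation}\label{eq:flat}
\alpha_{\sigma\omega}=\alpha_{\tau\omega}\alpha_{\sigma\tau}\qquad(\sigma\subseteq\tau\subseteq\omega).
\end{equation}
Write $\sigma^+=\sigma\cup\{0\}$, and define
\[
\delta_\sigma=\alpha_{\{0\}\sigma^+}^{-1}\,\alpha_{\sigma\sigma^+}:E_{|\sigma|}\to E_1 .
\]
For $\sigma\subseteq\tau$, equation \eqref{eq:flat} gives
\[
\delta_\tau\alpha_{\sigma\tau}=\alpha_{\{0\}\tau^+}^{-1}\alpha_{\sigma\tau^+}=\delta_\sigma,
\]
where the last step factors both maps through $\sigma^+$.

The set $\{P_\sigma,E_{|\sigma|}\}$ has rank $D$, so $P_\sigma\subseteq E_{|\sigma|}$. Put $W_\sigma=\delta_\sigma P_\sigma$, which has dimension $k\,r(\{\min\sigma\})$. For $i\in e\in\Delta$, the set $\{G_{\{i\}e},P_{\{i\}},P_e\}$ has rank $D+r(\{i,\min e\})$. The map $E_1\oplus E_2\to E_1$ given by $\delta_{\{i\}}$ and $\delta_e$ has kernel $G_{\{i\}e}$. Therefore
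\[
\dim(W_{\{i\}}+W_e)=k\,r(\{i,\min e\}).
\]
Taking $i=\min e$ gives $W_e=W_{\{\min e\}}$. Taking the other end of $e$ then gives the prescribed rank of $e$. So the subspaces $W_{\{i\}}$ are a realization of scale $k$ over $\F$.
\end{IEEEproof}

\subsection{Networks from Matrix Systems}
The next construction is a matrix version of the encoding of polynomial equations in \cite{DFZ08}.

A \emph{signal} is a message or the vector on a designated edge. Each message is held by its own source node. To \emph{form} a signal from a list of signals, add a node fed by the nodes holding them, and one edge from it to a further new node, which holds the new signal. A \emph{receiver} $(\Lambda;u)$ is a node that is fed by the signals in $\Lambda$ and demands the message $u$. A node with a single incoming edge may be assumed to copy it to all its outgoing edges, since any processing can be done downstream.

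\medskip
\noindent\underline{\textbf{ALGORITHM 2}}

The input is a square system $p_1=\dots=p_m=0$. Write each $p_i$ as an expression in $1$ and the unknowns, using products and differences.

\noindent\underline{\emph{Step 1:}} Take messages $x,y,z,w$. Form $s_1$ from $x,y$, form $s_2$ from $y,z$, and form $s_3$ from $w,s_1$. Add the receivers
\[
(s_1,y;x),\quad(s_1,x;y),\quad(s_2,z;y),\quad(s_2,y;z),
\]
\[
(s_3,s_1;w),\quad(s_3,w,y;x).
\]

\noindent\underline{\emph{Step 2:}} For each subexpression $X$, obtain a signal named $x-Xz$ from the table below. Using a row whose result is named $u-Zv$ means forming a signal $g$ from the listed signals and adding the receiver $(g,v;u)$. The first row is used once for each unknown.
\[
\begin{array}{l|l}
\text{formed from}&\text{result}\\ \hline
x,\ z& x-Xz\\
s_1,\ s_2& x-z\\
x-Xz,\ s_2& x-Xy\\
x-Yz,\ s_1& y-Yz\\
x-Xy,\ y-Yz& x-XYz\\
x-Xz,\ y-Yz,\ s_3& w-(X-Y)z\\
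w-Zz,\ s_3,\ y& x-Zz
\end{array}
\]

\noindent\underline{\emph{Step 3:}} For each $i$, add the receiver $(x-p_iz;\,x)$.

\begin{theorem}\label{thm:net}
The network built by ALGORITHM 2 has the same spectrum as the square system.
\end{theorem}
\begin{IEEEproof}
Given a solution of the system, put
\begin{equation}\label{eq:ref}
s_1=x-y,\qquad s_2=y-z,\qquad s_3=w-x+y,
\end{equation}
and let every other signal be equal to its name. Each result in the table is a linear function of its list, and all demands are met.

Conversely, take a linear solution of the network. Multiplying a signal by an invertible matrix, or changing the basis of a message, gives another solution. The receivers of Step 1 force both coefficient matrices in each $s_i$ to be invertible. By adjusting $s_1$ and $y$, then $s_2$ and $z$, then $s_3$ and $w$, we may assume \eqref{eq:ref}.

A receiver $(g,v;u)$ of Step 2 gives $Ag=u-Bv$ for some matrices $A$ and $B$. The right side ranges over all of $\F^k$, so $A$ is invertible, and we may assume $g=u-Bv$. In the first row, this defines the value of the unknown. In each other row, the coefficients of the messages other than $v$ determine the combination of the listed signals uniquely. By induction, every signal is equal to its name. Finally, $x$ can be recovered from $x-p_iz$ alone only if $p_i=0$.
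\end{IEEEproof}

\section{The Fields and Dimensions that Can Occur}
In this section we consider finite fields and write $(q,k)$ for $(\F_q,k)$. The \emph{finite spectrum} of a network is the set of such pairs in its spectrum. By Theorem~\ref{thm:main}, the results hold equally for discrete polymatroids. For a set $\Sigma$ of pairs, let $\Sigma_q=\{k:(q,k)\in\Sigma\}$.

\begin{definition}
A set $\Sigma$ of pairs $(q,k)$ is \emph{admissible} if the following hold, for all positive integers $t$.
\begin{description}
\item[(S1)] If $(q,k),(q,k')\in\Sigma$, then $(q,k+k')\in\Sigma$.
\item[(S2)] If $(q,k)\in\Sigma$, then $(q^t,k)\in\Sigma$.
\item[(S3)] If $(q^t,k)\in\Sigma$, then $(q,tk)\in\Sigma$.
\item[(S4)] For each $k$ and each prime $p$, the set $\{a:(p^a,k)\in\Sigma\}$ is eventually periodic.
\item[(S5)] For each $k$ there is a non-zero $g\in\Z[x]$ such that, outside finitely many characteristics, $(q,k)\in\Sigma$ if and only if $g$ has a root in $\F_q$.
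\end{description}
\end{definition}

Conditions (S1)--(S3) are the familiar operations on linear solutions, used for instance in \cite{CZ,Sun}. In one characteristic they already force a uniform bound on generators.

\begin{lemma}\label{lem:fg}
Let $\Sigma$ satisfy (S1)--(S3), and let $p$ be a prime. There is an integer $K$ such that, for every $a$, the semigroup $\Sigma_{p^a}$ is generated by its elements that are at most $K$.
\end{lemma}
\begin{IEEEproof}
We may assume that some $\Sigma_{p^a}$ is non-empty. By (S3) there is an $n\in\Sigma_p$, and by (S2) it lies in every $\Sigma_{p^a}$.

For a residue class $r$ modulo $n$, let $A_r$ be the set of integers $a\ge1$ such that every prime factor of $a$ divides $n$ and $\Sigma_{p^a}$ meets $r$. Apply Dickson's lemma to the exponents of the primes dividing $n$. It shows that $A_r$ has finitely many elements that are minimal under divisibility. For each $r$ and each such element $a$, choose a member of $\Sigma_{p^a}$ in the class $r$. Let $K$ be at least $n$ and at least all the chosen numbers.

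Let $k\in\Sigma_{p^a}$ with $k>K$, and let $r$ be its class. Write $a=a_1a_2$, where every prime factor of $a_1$ divides $n$ and $\gcd(a_2,n)=1$. Choose $t\ge1$ with $ta_2\equiv1\pmod n$. By (S3) and (S1), $ta_2k\in\Sigma_{p^{a_1}}$, so $a_1\in A_r$. Some minimal element of $A_r$ divides $a_1$, and by (S2) its chosen number $k_0\le K$ lies in $\Sigma_{p^a}$. Then $k$ is $k_0$ plus a positive multiple of $n$.
\end{IEEEproof}

\begin{theorem}\label{thm:class}
The finite spectrum of every network is admissible. Conversely, let $\Sigma$ be admissible and let $B$ be any bound. Then there is a network whose finite spectrum is contained in $\Sigma$ and contains every $(p^a,k)\in\Sigma$ with $p\le B$ or $k\le B$.

In particular, a set of pairs involving finitely many characteristics is the finite spectrum of a network if and only if it satisfies (S1)--(S4).
\end{theorem}
\begin{IEEEproof}
\emph{Necessity.} Conditions (S1)--(S3) come from direct sums, extension of scalars and restriction of scalars. For (S4) and (S5) we use the standard argument of Ax \cite{Ax}. It rests on the following consequence of the Lang--Weil estimate \cite{LW}: a geometrically irreducible affine variety over $\F_q$ has a rational point once $q$ exceeds a bound depending only on the number of variables and the number and degrees of its equations.

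For fixed $k$, the solutions are the points of an affine scheme $\mathcal X$ of finite type over $\Z$. Let $\F_0$ be $\F_p$ or $\mathbb Q$. The reduced fibre of $\mathcal X$ over $\F_0$ is a finite disjoint union of smooth irreducible affine locally closed subvarieties $\mathcal Y$. Let $\mathbb L$ be the algebraic closure of $\F_0$ in the function field of $\mathcal Y$. Since $\mathcal Y$ is normal, $\mathbb L$ lies in its coordinate ring, and $\mathcal Y$ is geometrically irreducible over $\mathbb L$.

If $\F_0=\F_p$ and $\mathbb L=\F_{p^e}$, then $\mathcal Y$ has an $\F_{p^a}$-point only if $e$ divides $a$, and it has one for all large multiples $a$ of $e$. This gives (S4).

If $\F_0=\mathbb Q$, write $\mathbb L=\mathbb Q[x]/(g_{\mathcal Y})$ with $g_{\mathcal Y}\in\Z[x]$ monic. For a suitable $N\ge1$, the partition extends over $\Z[1/N]$, and each $\mathcal Y$ becomes an affine scheme over $\Z[1/N][x]/(g_{\mathcal Y})$ with geometrically irreducible fibres \cite[9.7.7]{EGA}. An $\F_q$-point of $\mathcal Y$ gives a root of $g_{\mathcal Y}$ in $\F_q$. In large characteristic the converse holds, by Lang--Weil applied to the fibre over the root. So (S5) holds with $g=\prod g_{\mathcal Y}$, the empty product being $1$.

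\emph{Sufficiency.} Fix $k$. We first find a finitely generated commutative ring $\mathcal C_k$ that has a homomorphism to $\F_q$ exactly when $(q,k)\in\Sigma$. A homomorphism from a finite product to a field factors through one factor, so finite unions of such sets of $q$ are obtained from products.

Let $N$ be the product of the exceptional primes in (S5). The ring $\Z[1/N][x]/(g)$ accounts for exactly the required $q$ coprime to $N$.

For $p$ dividing $N$, let $A=\{a:(p^a,k)\in\Sigma\}$. It is closed under multiples, and it has some period $E$ beyond some bound $b$. Put $A(e,b)=\{a>b:e\mid a\}$. If $a\in A$ and $a\le b$, then $a\in A(a,0)\subseteq A$. If $a\in A$ and $a>b$, put $e=\gcd(a,E)$. Every multiple of $e$ is congruent modulo $E$ to a positive multiple of $a$, so $a\in A(e,b)\subseteq A$. Thus $A$ is a finite union of sets $A(e,b')$. The ring
\[
\F_{p^e}[x,u^{-1}],\qquad u=\prod_{j=1}^{b'}(x^{p^j}-x),
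\]
maps to $\F_{p^a}$ exactly when $e\mid a$ and $\F_{p^a}$ has an element of degree greater than $b'$ over $\F_p$. That is, it does so exactly when $a\in A(e,b')$. The product of all these rings is the required $\mathcal C_k$.

Choose $K\ge B$ large enough for Lemma~\ref{lem:fg} at every prime $p\le B$, and put
\[
\mathcal R=\prod_{k=1}^{K}M_k(\mathcal C_k).
\]
Finitely generated commutative rings are finitely presented, and matrix rings and finite products preserve this property. The relations of a finite presentation of $\mathcal R$ form a square system. By Theorem~\ref{thm:net}, there is a network whose finite spectrum $\Sigma'$ consists of the pairs $(q,n)$ for which $\mathcal R\otimes\F_q$ has a module of dimension $n$ over $\F_q$.

Clearly $\Sigma'$ contains the pairs of $\Sigma$ with $k\le K$. By (S1) and Lemma~\ref{lem:fg}, it also contains all pairs of $\Sigma$ of characteristic at most $B$.

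It remains to show $\Sigma'\subseteq\Sigma$. A finite-dimensional simple module of $\mathcal R\otimes\F_q$ is a module over one factor $M_k(\mathcal C_k\otimes\F_q)$. It therefore has the form $(\F_{q^t})^k$, where $\F_{q^t}$ is a residue field of $\mathcal C_k\otimes\F_q$. Then $(q^t,k)\in\Sigma$, so its dimension $tk$ lies in $\Sigma_q$ by (S3). Applying (S1) to a composition series gives $\Sigma'\subseteq\Sigma$.

For the last assertion, (S5) holds with $g=1$, and we take $B$ at least as large as all the characteristics involved.
\end{IEEEproof}

\begin{corollary}
For every network, with finite spectrum $\Sigma$, and every prime $p$, the sequence of sets $\Sigma_p,\Sigma_{p^2},\Sigma_{p^3},\dots$ is eventually periodic. In particular, it has only finitely many distinct terms.
\end{corollary}
\begin{IEEEproof}
By Lemma~\ref{lem:fg}, each set is determined by its elements up to a fixed $K$. Apply (S4) to each $k\le K$.
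\end{IEEEproof}

\begin{example}
Let $S$ be any non-empty set of positive integers closed under addition. It has finitely many generators $k_1,\dots,k_s$. Over every field, the non-zero finite-dimensional representations of $\prod_iM_{k_i}(\Z)$ have exactly the dimensions in $S$. So some network, and some discrete polymatroid on $[n_0]$, have spectrum $\{(\F,k):k\in S\}$. By Corollary~\ref{cor:matroid} and extension of scalars, $S$ is also the set of dimensions of the multi-linear representations of some matroid.
\end{example}

\begin{example}
The bound $B$ in Theorem~\ref{thm:class} cannot be removed. For every set $P$ of primes, the set $\{(p^a,k):p\in P,\ p\mid k\}$ is admissible. There are uncountably many such sets and only countably many networks.
\end{example}

\section{Discussion}
Vector linear solvability of a network and representability of the multiples of one discrete polymatroid were shown to be the same problem, field by field and dimension by dimension. The spectra were then described for finitely many characteristics, and for bounded dimension over all finite fields.

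Two questions remain open here. First, when the characteristic and the dimension are both unbounded, Theorem~\ref{thm:main} identifies the spectra with those of matrix equations, but we have no intrinsic description of them. Second, the constant $n_0$ given by the proof is very large, and we do not know its least possible value.

\begin{thebibliography}{99}
\bibitem{Ah} R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\bibitem{KoMe} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol. 11, 2003.
\bibitem{DFZ07} R. Dougherty, C. Freiling and K. Zeger, ``Networks, matroids, and non-Shannon information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{KiMe} A. Kim and M. M\'edard, ``Scalar-linear solvability of matroidal networks associated with representable matroids,'' in \emph{Proc. Int. Symp. Turbo Codes and Iterative Information Processing}, 2010.
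\bibitem{MR} V. T. Muralidharan and B. S. Rajan, ``On the vector linear solvability of networks and discrete polymatroids,'' arXiv:1301.3003.
\bibitem{ESG} S. El Rouayheb, A. Sprintson and C. Georghiades, ``On the index coding problem and its relation to network coding and matroid theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{MR2} V. T. Muralidharan and B. S. Rajan, ``Linear network coding, linear index coding and representable discrete polymatroids,'' arXiv:1306.1157.
\bibitem{DFZ08} R. Dougherty, C. Freiling and K. Zeger, ``Linear network codes and systems of polynomial equations,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{KPY} L. K\"uhne, R. Pendavingh and G. Yashfe, ``Von Staudt constructions for skew-linear and multilinear matroids,'' arXiv:2012.07361.
\bibitem{Mnev} N. E. Mn\"ev, ``The universality theorems on the classification problem of configuration varieties and convex polytopes varieties,'' in \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math. 1346, Springer, 1988.
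\bibitem{KY} L. K\"uhne and G. Yashfe, ``Representability of matroids by $c$-arrangements is undecidable,'' \emph{Israel J. Math.}, vol. 252, 2022.
\bibitem{KY2} L. K\"uhne and G. Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465.
\bibitem{Images} ``Universal linear images of entropy and rank cones,'' arXiv:2612.24922.
\bibitem{Bag} ``Undecidability of bag query containment and unconditional linear information inequalities,'' arXiv:2612.24918.
\bibitem{DR16} N. Das and B. K. Rai, ``On the message dimensions of vector linearly solvable networks,'' arXiv:1606.05904.
\bibitem{CZ} J. Connelly and K. Zeger, ``Linear network coding over rings, Part II: Vector codes and non-commutative alphabets,'' arXiv:1608.01737.
\bibitem{DR19} N. Das and B. K. Rai, ``Linear network coding: Effects of varying the message dimension on the set of characteristics,'' arXiv:1901.04820.
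\bibitem{Sun} Q. T. Sun, X. Yang, K. Long, X. Yin and Z. Li, ``On vector linear solvability of multicast networks,'' arXiv:1605.02635.
\bibitem{SA} J. Simonis and A. Ashikhmin, ``Almost affine codes,'' \emph{Des. Codes Cryptogr.}, vol. 14, 1998.
\bibitem{BBPT} A. Beimel, A. Ben-Efraim, C. Padr\'o and I. Tyomkin, ``Multi-linear secret-sharing schemes,'' in \emph{Proc. Theory of Cryptography Conf.}, 2014.
\bibitem{Skew} ``Skew characteristic sets of matroids,'' arXiv:2612.26370.
\bibitem{HH} J. Herzog and T. Hibi, ``Discrete polymatroids,'' \emph{J. Algebraic Combin.}, vol. 16, 2002.
\bibitem{Ing} A. W. Ingleton, ``Representation of matroids,'' in \emph{Combinatorial Mathematics and its Applications}, Academic Press, 1971.
\bibitem{Ox} J. Oxley, \emph{Matroid Theory}, 2nd ed., Oxford University Press, 2011.
\bibitem{Hel} T. Helgason, ``Aspects of the theory of hypermatroids,'' in \emph{Hypergraph Seminar}, Lecture Notes in Math. 411, Springer, 1974.
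\bibitem{Lov} L. Lov\'asz, ``Flats in matroids and geometric graphs,'' in \emph{Combinatorial Surveys}, Academic Press, 1977.
\bibitem{Dow} T. A. Dowling, ``A class of geometric lattices based on finite groups,'' \emph{J. Combin. Theory Ser. B}, vol. 14, 1973.
\bibitem{Ax} J. Ax, ``Solving diophantine problems modulo every prime,'' \emph{Ann. of Math.}, vol. 85, 1967.
\bibitem{LW} S. Lang and A. Weil, ``Number of points of varieties in finite fields,'' \emph{Amer. J. Math.}, vol. 76, 1954.
\bibitem{EGA} A. Grothendieck, ``\'El\'ements de g\'eom\'etrie alg\'ebrique IV, troisi\`eme partie,'' \emph{Publ. Math. IH\'ES}, vol. 28, 1966.
\end{thebibliography}
\end{document}
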